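\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{{\sf H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}

\title{Unitary diagonalization of matrices with multiple eigenvalues:\\
divergence and linear convergence of the cyclic Jacobi algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the eigenvector matrices of the row-cyclic Jacobi algorithm need not converge, and that its off-norm need not converge superlinearly.
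For every real symmetric or Hermitian matrix with an odd number $m\ge5$ of distinct eigenvalues, not all simple, the product of the Jacobi rotations diverges for an open set of starting points.
For every such matrix with at least four multiple eigenvalues, whatever the value of $m$, and every $\rho\in(0,1/2)$, there is a starting point for which the off-norm after $k$ sweeps has exact order $\rho^k$.
The bound $1/2$ is optimal when no multiplicity exceeds two.
\end{abstract}

\section{Introduction}
Let $A$ be a real symmetric or complex Hermitian $n\times n$ matrix. We study the maximization of
\begin{equation}\label{eq:cost}
f(U)=\sum_{i=1}^n \big|(U^\HH AU)_{ii}\big|^2
\end{equation}
over the orthogonal or unitary group by the row-cyclic Jacobi algorithm.
This algorithm is the model for the Jacobi-type methods used in joint matrix and tensor diagonalization \cite{LUC,ULC}.

Let $U_k$ be the iterate after $k$ sweeps.
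Forsythe and Henrici \cite{FH} proved that $U_k^\HH AU_k$ always tends to a diagonal matrix.
When the eigenvalues are simple, two more properties hold: $U_k$ converges to a single point, and the convergence is ultimately quadratic \cite{Sch,Wil62}.
For multiple eigenvalues both properties are known only in part.

Concerning the first, Drma\v{c} \cite{Drm} proved that the computed eigenspaces converge.
Usevich, Li, and Comon \cite[Section 2.3 and Discussion]{ULC} point out that this leaves the convergence of $U_k$ undecided.
If the pairs are selected by a gradient rule, then $U_k$ converges for every real symmetric matrix \cite{LUC}, and under regularity conditions in the complex case \cite{ULC}.
These results, and their recent extension \cite{LCDU}, do not cover the cyclic order.

Concerning the second, quadratic convergence is often quoted without restrictions, e.g., in \cite[\S8.4]{GVL}.
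The theorem of van Kempen \cite{vK} and Hari \cite{Hari} assumes, however, that equal eigenvalues end up in adjacent diagonal positions.
Some such assumption is known to be needed for a quadratic estimate over one sweep; see \cite{Hari} and, for the singular value decomposition, \cite{CVD}.
To our knowledge, it was not known whether a fixed matrix can converge only linearly forever.

We prove that both properties fail, for the standard order and the standard angles.
(i) The sequence $U_k$ diverges on open sets of starting points, already for $n=6$ and one double eigenvalue. This happens even when the diagonal is sorted and the convergence of the off-norm has order greater than two.
(ii) The off-norm can converge exactly linearly, already for $n=8$. We determine the worst linear rate for multiplicities at most two.

Section~\ref{sec:background} defines the algorithm and summarizes the results.
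Section~\ref{sec:local} describes the rotations near a diagonal matrix and gives upper bounds on the rate.
Divergence is proved in Section~\ref{sec:div}, and linear convergence in Section~\ref{sec:lin}.
An elementary lemma is proved in Appendix~\ref{app}.

\section{Background and summary of results}\label{sec:background}
\subsection{Notation}
The field $\FF$ is $\RR$ or $\CC$, and ``unitary'' means orthogonal if $\FF=\RR$.
We write $\|\cdot\|$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\off(W)$ for the Frobenius norm of the off-diagonal part of $W$.
The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.
Implied constants may depend on $A$, but never on the number of the sweep.
A sequence $U_k$ \emph{converges up to phases} if $U_kD_k$ converges for some diagonal unitary matrices $D_k$.
All arithmetic is exact.

\subsection{The cyclic Jacobi algorithm}
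Start from a unitary $U_0$, and let $W=U^\HH AU$ be the current matrix.
A \emph{step} on the pair $(i,j)$, $i<j$, does nothing if the \emph{pivot} $w_{ij}$ is zero.
Otherwise it replaces $U$ by $UG$ and $W$ by $G^\HH WG$, where $G$ acts on the coordinates $i,j$ as
\begin{equation}\label{eq:rot}
\begin{bmatrix}c&-s\\ \bar s&c\end{bmatrix},\qquad
c=\cos\theta,\quad s=\frac{w_{ij}}{|w_{ij}|}\sin\theta,\quad
\tan2\theta=\frac{2|w_{ij}|}{w_{ii}-w_{jj}},\quad |\theta|\le\frac\pi4 .
\end{equation}
This rotation annihilates the pivot and maximizes \eqref{eq:cost} over the plane $(i,j)$.
If $w_{ii}=w_{jj}$ (a \emph{tie}), either sign of $\theta=\pm\pi/4$ is allowed.
In the real case we absorb the sign of $w_{ij}$ into $\theta$, so that $s=\sin\theta$.
A \emph{sweep} consists of the steps
\[
(1,2),(1,3),\dots,(1,n),(2,3),\dots,(2,n),\dots,(n-1,n).
\]
Sweeps are numbered $k=0,1,\dots$, and $U_k$, $W_k$ are the matrices at the beginning of sweep $k$.
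The only convergence result that we use is that $W_k$ tends to a diagonal matrix for every $U_0$ \cite{FH}.

\subsection{Overview of the results}
\begin{itemize}
\item Theorem~\ref{thm:div}: let $A$ have an odd number $m\ge5$ of distinct eigenvalues, at least one of them multiple.
Then, for all $U_0$ in a nonempty open set, $U_k$ does not converge, even up to phases.
For instance, with $A=\diag(0,0,1,2,3,4)$ and a Haar-distributed $U_0$, divergence has positive probability.

\item Theorem~\ref{thm:lin}: let $A$ have at least four distinct multiple eigenvalues, and let $0<\rho<1/2$.
Then $\off(W_k)\asymp\rho^k$ for some $U_0$, and four angles of the sweep tend to $\arcsin\sqrt\rho$.

\item Proposition~\ref{prop:upper}: linear convergence requires two multiple eigenvalues whose positions interlace.
If no multiplicity exceeds two, then $\limsup\off(W_k)^{1/k}\le1/2$.
\end{itemize}

A diagonal block that belongs to a multiple eigenvalue is scalar up to second order.
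The angles inside it are therefore determined by ratios of small quantities, and need not be small.
The difficulty is to show that the algorithm keeps them large forever.
For Theorem~\ref{thm:div}, we find a stable regime in which several directions in the eigenspace dominate in turn.
For Theorem~\ref{thm:lin}, we treat the angles as unknowns and solve for the whole infinite trajectory.

\section{Jacobi rotations near a diagonal matrix}\label{sec:local}
\subsection{The order of the steps}
Steps on disjoint pairs commute, since neither changes the submatrix that determines the other.
Assign the \emph{time} $i+j+kn$ to the step $(i,j)$ of sweep $k$.
The steps that contain a given index occur in order of increasing time, and every order with this property produces the same rotations.
We use two standard consequences \cite{Han,LP,SS}.
\begin{enumerate}[(R1)]
\item Split the indices into consecutive intervals $J_1<\dots<J_r$.
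A sweep may be carried out as follows: for $p=1,\dots,r$, make the steps inside $J_p$, and then those in $J_p\times J_{p+1},\dots,J_p\times J_r$.
\item The relabeling $i\mapsto i-1\pmod n$ shifts all times by the same amount.
Apart from finitely many initial steps, the process can therefore be reordered as a row-cyclic process in the new labels.
\end{enumerate}

\begin{lemma}\label{lem:angles}
If $U_k$ converges up to phases, then all angles of sweep $k$ tend to zero.
\end{lemma}
\begin{proof}
The product $U_k^\HH U_{k+1}$ of the rotations of sweep $k$ approaches the diagonal unitary matrices.
Its $(1,1)$ entry is the product of the cosines of the steps $(1,j)$, so these angles tend to zero.
Remove these factors and repeat the argument for the next row.
\end{proof}

\subsection{Local coordinates}
Fix a diagonal matrix $\Lambda$ on the manifold $\mathcal M=\{U^\HH AU: U\text{ unitary}\}$.
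Let $\lambda_1,\dots,\lambda_m$ be its distinct eigenvalues, and call $I_p=\{i:\Lambda_{ii}=\lambda_p\}$ the \emph{cluster} $p$.
Let $W_{pq}$ be the submatrix with rows $I_p$ and columns $I_q$, and let $E(W)$ be $W$ with all blocks $W_{pp}$ set to zero.
A step is \emph{inner} if its two indices lie in one cluster, and \emph{outer} otherwise.
Part (ii) below goes back to Wilkinson \cite{Wil68}.

\begin{lemma}\label{lem:chart}
There is a neighborhood $\mathcal N$ of $\Lambda$ in $\mathcal M$ with the following properties.
\begin{enumerate}[(i)]
\item $E$ is an analytic diffeomorphism from $\mathcal N$ onto a neighborhood of $0$ in the space of Hermitian matrices over $\FF$ with zero diagonal blocks.
\item For $W\in\mathcal N$, a cluster $I=I_p$, and its complement $J$,
\begin{equation}\label{eq:schur}
W_{pp}-\lambda_p=W_{IJ}\,(W_{JJ}-\lambda_p)^{-1}W_{JI},
\end{equation}
and the inverse is uniformly bounded. In particular, $\off(W)\asymp\|E(W)\|$.
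\item If $W_0$ is close enough to $\Lambda$, then all later matrices lie in $\mathcal N$ and satisfy $\|W-\Lambda\|\le2\off(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tangent space $\{\Lambda K-K\Lambda:K^\HH=-K\}$ of $\mathcal M$ at $\Lambda$ is exactly the space in (i), which proves (i).
The matrix $W-\lambda_p$ has rank $|J|$, and $W_{JJ}-\lambda_p$ is invertible near $\Lambda$. Hence its Schur complement vanishes, which is (ii).

For (iii), note that $\off(W)$ does not increase.
Each diagonal entry is within $\off(W)$ of an eigenvalue, and a step moves it by at most $|w_{ij}\tan\theta|\le\off(W)$.
If $3\off(W_0)$ is less than the smallest gap between the $\lambda_p$, the entry stays near the same eigenvalue.
\end{proof}

An outer step with $i\in I_p$ and $j\in I_q$ replaces $w_{il}$, $l\ne i,j$, by
\begin{equation}\label{eq:fill}
w_{il}+\frac{w_{ij}w_{jl}}{\lambda_p-\lambda_q}+O(\|E(W)\|^3).
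\end{equation}
We also need a version whose errors are relative to the blocks involved.
A \emph{block step} on $\{p,q\}$ consists of all steps between $I_p$ and $I_q$, each made once.

\begin{lemma}\label{lem:block}
Let $W\in\mathcal M$ be close to $\Lambda$, and let $g$ be the largest norm of an off-diagonal block in the block rows $p$ and $q$.
A block step on $\{p,q\}$ produces $W^+$ with $W^+_{pq}=O(g^3)$ and, for $r\neq p,q$,
\begin{equation}\label{eq:block}
W^+_{pr}=W_{pr}+\frac{W_{pq}W_{qr}}{\lambda_p-\lambda_q}
+O\big(g\|W_{pr}\|+g\|W_{pq}\|\,\|W_{qr}\|\big).
\end{equation}
The same holds with $p$ and $q$ exchanged.
\end{lemma}
\begin{proof}
Put $e=\|W_{pq}\|\le g$.
By \eqref{eq:schur}, the two diagonal blocks differ from $\lambda_p$ and $\lambda_q$ by $O(g^2)$.
Suppose that before one of the steps this is still true and the block $(p,q)$ is $O(e)$.
The sine of that step is its pivot divided by the gap, up to $O(eg^2)$.
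Hence the step changes the diagonal blocks by $O(e^2)$, and the other entries of the block $(p,q)$ by $O(eg^2)$.

By induction these estimates hold for all the steps.
Thus $W^+_{pq}=O(eg^2)$.
The product of the rotations acts on $I_p\cup I_q$ as the identity plus $K+O(eg)$, where $K^\HH=-K$, $K_{pp}=0$, $K_{qq}=0$, and $K_{qp}=W_{qp}/(\lambda_p-\lambda_q)$.
This gives \eqref{eq:block}.
\end{proof}

\subsection{The linearized sweep}
An inner step multiplies one block row and one block column of $E$ by a rotation.
Up to $O(\|E\|^2)$, an outer step only sets its pivot to zero.
For given inner rotations, a sweep therefore acts on each block separately by a linear map, up to $O(\|E\|^2)$.
This is a Jacobi operator in the sense of \cite{HZ}.

Two clusters \emph{interlace} if there are $i<j<i'<j'$ with $i,i'$ in one and $j,j'$ in the other.
Suppose that $I_p=\{i,i'\}$ and $I_q=\{j,j'\}$.
The relevant steps are $(i,j)$, $(i,i')$, $(i,j')$, $(j,i')$, $(j,j')$, $(i',j')$.
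In the real case, with inner rotations $(c_p,s_p)$ and $(c_q,s_q)$, the block $W_{pq}$ after one, four, and six of them is, to first order,
\begin{equation}\label{eq:linear}
\begin{bmatrix}x&a\\ b&z\end{bmatrix}\to
\begin{bmatrix}0&a\\ b&z\end{bmatrix}\to
\begin{bmatrix}s_pb&0\\ 0&c_pz-s_pa\end{bmatrix}\to
\begin{bmatrix}s_pc_qb&-s_ps_qb\\ s_q(c_pz-s_pa)&0\end{bmatrix}.
\end{equation}
In the complex case some of the sines are conjugated.

\begin{proposition}\label{prop:upper}
Let $U_0$ be arbitrary and $\Lambda=\lim W_k$.
\begin{enumerate}[(i)]
\item If no two clusters interlace, then $\off(W_{k+2})=O(\off(W_k)^2)$.
This is always so when $A$ has at most one multiple eigenvalue.
\item If no multiplicity exceeds two, then $\limsup_k\off(W_k)^{1/k}\le1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take two clusters that do not interlace.
One of them, $J$, lies between two parts $I'<J<I''$ of the other, where $I''$ may be empty.
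By (R1), the relevant steps can be grouped in the order
\[
(I',I'),\ (I',J),\ (I',I''),\ (J,J),\ (J,I''),\ (I'',I'').
\]
In the linearized sweep, the fifth group annihilates the submatrix $(J,I'')$.
It is still zero when the second group of the next sweep annihilates $(I',J)$.
Thus two linearized sweeps annihilate the whole block, which proves (i).

In (ii), every other block follows \eqref{eq:linear}.
After one sweep $z=0$, and each further sweep multiplies the norm of $(a,b)$ by $|s_ps_q|\le1/2$.
Hence, for every $N\ge2$ and all large $k$,
\[
\off(W_{k+N})\le C2^{-N}\off(W_k)+C_N\off(W_k)^2,
\]
with $C$ independent of $N$.
The upper limit in (ii) is therefore at most $C^{1/N}/2$ for every $N$.
\end{proof}

\section{Divergence of the product of rotations}\label{sec:div}
In this section $m=2h+1\ge5$, and the clusters are intervals $I_1<\dots<I_m$.
Cluster labels are taken modulo $m$.
By (R1), a sweep consists of the inner steps of cluster $p$ followed by the block steps on $\{p,p+1\},\dots,\{p,m\}$, for $p=1,\dots,m$.

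Let $V$ be the product of the inner rotations made so far, and put $\widehat W=VWV^\HH$.
Inner steps do not change $\widehat W$.
Since $V$ is block diagonal and unitary, \eqref{eq:schur} and Lemma~\ref{lem:block} also hold for $\widehat W$.

\subsection{Weights of the block steps}
Mascarenhas \cite{Mas} exploited the fact that different entries tend to zero at different speeds.
We need two-sided estimates, and they rest on the following exponents.

\begin{lemma}\label{lem:weights}
There are $\kappa>1$ and positive numbers $\eta_1,\dots,\eta_{m-1}$ such that $\omega=\kappa^m\in(2,3)$ and
\begin{enumerate}[(i)]
\item $\eta_1=1$, $\eta_d=\eta_{m-d}$, and $\kappa\eta_{d+1}>\eta_d$;
\item $\eta_d\le\kappa^{e-m}\eta_{d-e}+\kappa^{e-d}\eta_e$ for $1\le e<d<m$, with equality if and only if $e=1$ and $d>h$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}. For $m=5$ it gives $\omega\approx2.93$.

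To the block step $S$ on $\{p,q\}$ in sweep $k$, where $1\le p<q\le m$, assign the time $t=p+q+km$ and the \emph{weight}
\[
\mu(S)=\eta_{q-p}\,\kappa^t .
\]
For bookkeeping we allow $k<0$.
By Lemma~\ref{lem:weights}(i), the weights of the block steps that involve a given cluster increase with time, by factors bounded away from $1$.
In particular $\mu(S)\ge\kappa^3>1$ for $k\ge0$.

The \emph{life} of $S$ lasts from the end of the previous block step on the same pair, or from the start of the algorithm, to the beginning of $S$.
During this period $B(S)$ denotes the current block $\widehat W_{pq}$, or its adjoint when convenient.

Let $S$ have time $t$, and consider any third cluster.
Name the three clusters $p$, $p+e$, $p+d$, with $1\le e<d<m$ and $S$ on $\{p,p+d\}$.
Two block steps with the third cluster modify $B(S)$: the step $S'$ on $\{p+e,p+d\}$ at time $t+e-m$, and the step $S''$ on $\{p,p+e\}$ at time $t+e-d$.
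By \eqref{eq:block}, each adds a product of two blocks.
The weights of the two factors add up to $\mu(S')+\mu(S'')$ for the first step, and to $\omega\mu(S')+\mu(S'')$ for the second.
By Lemma~\ref{lem:weights}(ii), exactly one of these $2(m-2)$ sums equals $\mu(S)$, and the others are larger.

From now on $S'$ and $S''$ refer to this one case, and $S'$ is called the \emph{source} of $S$.
If we write the pair of $S$ as $\{p,p+d\}$ with $1\le d\le h$, then
\begin{equation}\label{eq:parents}
\begin{aligned}
&S'\text{ is on }\{p,\,p+d+1\}&&\text{at time }t-m+1,\\
&S''\text{ is on }\{p+d,\,p+d+1\}&&\text{at time }t-m+d+1,
\end{aligned}
\end{equation}
and the source adds to $\widehat W_{p,p+d}$ the \emph{principal term}
\begin{equation}\label{eq:principal}
\Pi=\frac{\widehat W_{p,\,p+d+1}\,\widehat W_{p+d+1,\,p+d}}{\lambda_p-\lambda_{p+d+1}} .
\end{equation}

Call $S$ \emph{initial} if it lies in a sweep $k\ge0$ and its source does not. Initial steps lie in sweep $0$.
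The block $B(S)$ is \emph{formed} from the start if $S$ is initial, and after the source of $S$ otherwise.
Both factors of \eqref{eq:principal} are formed when $S'$ begins.
This is clear for $B(S')$.
The source of $S''$ involves cluster $p+d$ and has time $t-2m+d+2<t-m$.
It therefore precedes the step on $\{p,p+d\}$ at time $t-m$, which precedes $S'$.

\subsection{A stable regime with blocks close to rank one}
For $p\ne q$ choose unit vectors $u_{pq}\in\FF^{|I_p|}$ such that
\begin{equation}\label{eq:dirs}
|u_{pq}^\HH u_{pr}|>\tfrac34\ \text{ always},\qquad
|u_{pq}^\HH u_{pr}|<1\ \text{ if } q\ne r\text{ and }|I_p|>1 .
\end{equation}
For an initial $S$ on $\{p,q\}$ put $P(S)=\eps^{\mu(S)}u_{pq}u_{qp}^\HH$.
Let $\mathcal O_\eps$ be the set of $U_0$ with $W_0\in\mathcal N$ such that, for each $S$ in sweep $0$, the block of $W_0$ is at distance less than $\eps^{2\mu(S)}$ from $P(S)$ if $S$ is initial, and from $0$ otherwise.
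By Lemma~\ref{lem:chart}, $\mathcal O_\eps$ is open and nonempty for small $\eps>0$.

A rank-one block $P(S)$ on $\{p,q\}$ determines two lines $\ell_p(S)\subset\FF^{|I_p|}$ and $\ell_q(S)\subset\FF^{|I_q|}$, spanned by its singular vectors.

\begin{lemma}\label{lem:regime}
There is $\gamma>0$ such that the following holds for all small $\eps$ and all $U_0\in\mathcal O_\eps$.
Let $S$ be a block step of the algorithm, with time $t$ and weight $\mu$, and put $\delta_t=\eps^{\gamma/8}2^{-t}$.
\begin{enumerate}[(i)]
\item $\|B(S)\|\le\eps^{(1-\gamma)\mu}$ during the whole life of $S$.
\item There is a rank-one matrix $P(S)$ such that, from the moment when $B(S)$ is formed,
\[
\|B(S)-P(S)\|\le\delta_t\|P(S)\|,\qquad
\eps^{(1+\gamma)\mu-\gamma}\le\|P(S)\|\le\eps^{(1-\gamma)\mu+\gamma}.
\]
\item If $S$ is not initial, then, in the notation \eqref{eq:parents}, $\ell_p(S)$ is within an angle $O(\delta_t)$ of $\ell_p(S')$, and $\ell_{p+d}(S)$ is within an angle $O(\delta_t)$ of $\ell_{p+d}(S'')$.
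\end{enumerate}
The constants here and in the proof do not depend on $\eps$.
\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1/2)$ such that
\begin{equation}\label{eq:gamma}
(1-\gamma)R\ge1+2\gamma
\end{equation}
for each of the following finitely many ratios $R>1$: the number $3/\omega$, the ratios of consecutive weights at a cluster, and the weight sums of the nonprincipal products divided by $\mu(S)$.
Put $\nu=\eps^{\gamma\mu/3}$.
Since $\mu\ge1$ and $\mu\asymp\kappa^t$, for small $\eps$ we have $\nu\le\eps^{\gamma/4}2^{-t}$ for all $S$. Hence
\begin{equation}\label{eq:slack}
\nu+\delta_t^2\le2\eps^{\gamma/8}\delta_t .
\end{equation}

We use induction over the block steps.
The assertions hold at the start.
Assume that they hold up to the beginning of some block step, and consider a block $B(S)$ after it.

At the beginning of any block step $T$ made so far, all off-diagonal blocks in its two block rows belong to steps of weight at least $\mu(T)$.
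Thus Lemma~\ref{lem:block} applies with $g\le\eps^{(1-\gamma)\mu(T)}$.
The previous step on the pair of $S$ has weight $\mu/\omega$, so it leaves a residual
\[
O(\eps^{3(1-\gamma)\mu/\omega})=O(\eps^{(1+2\gamma)\mu}).
\]
If $S$ lies in sweep $0$, the deviation allowed in $\mathcal O_\eps$ obeys the same bound.
By (i) and \eqref{eq:gamma}, so does every nonprincipal product added during the life of $S$.
The steps that modify $B(S)$ have weight greater than $\mu/\omega$, so for them $g\le\nu$.
There are at most $2(m-2)$ such steps.

It follows that $B(S)=O(\eps^{(1+2\gamma)\mu})$ before the block is formed, which gives (i) for that period.
If $S$ is initial, then $B(S)=P(S)+O(\nu\|P(S)\|)$, which gives (ii) by \eqref{eq:slack}.
In the remaining case, the formed block satisfies
\begin{equation}\label{eq:formed}
B(S)=\Pi+O\big(\nu M+\eps^{(1+2\gamma)\mu}\big),\qquad M=\|P(S')\|\,\|P(S'')\| .
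\end{equation}

Follow (iii) backwards, through strictly decreasing times, until an initial step is reached.
Since $\sum_t\delta_t=O(\eps^{\gamma/8})$, every line constructed so far in a cluster $r$ is within $O(\eps^{\gamma/8})$ of some vector $u_{rq}$.
By \eqref{eq:dirs}, the cosine of the angle between $\ell_{p+d+1}(S')$ and $\ell_{p+d+1}(S'')$ is at least $1/2$.
Replacing the factors of $\Pi$ by $P(S')$ and $P(S'')$ therefore gives a rank-one matrix of norm $\asymp M$.
It differs from $\Pi$ by $O(\delta_tM)$, because $S'$ and $S''$ have times greater than $t-m$.

Let $P(S)$ be the best rank-one approximation of $\Pi$.
Then $\|P(S)\|\asymp M$, and (iii) follows from the perturbation bound for leading singular vectors.
Since $\mu=\mu(S')+\mu(S'')$,
\[
\eps^{(1+\gamma)\mu-2\gamma}\le M\le\eps^{(1-\gamma)\mu+2\gamma}.
\]
The spare factor $\eps^{\gamma}$ absorbs the constants and yields the bounds on $\|P(S)\|$.

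Finally, $\sigma_1\sigma_2$ is submultiplicative, being the norm of the second exterior power.
Thus $\sigma_1(\Pi)\sigma_2(\Pi)=O(\delta_t^2M^2)$, and $\|\Pi-P(S)\|=O(\delta_t^2M)$.
By \eqref{eq:formed},
\[
\|B(S)-P(S)\|=O(\nu+\delta_t^2)\,\|P(S)\| .
\]
Together with \eqref{eq:slack} this proves (ii), which implies (i) for formed blocks.
\end{proof}

\subsection{Main result on divergence}
\begin{theorem}\label{thm:div}
Let $A$ have an odd number $m\ge5$ of distinct eigenvalues, at least one of them multiple.
Let $U_*^\HH AU_*=\Lambda$ be diagonal, with equal eigenvalues in adjacent positions.
Every neighborhood of $U_*$ contains a nonempty open set of starting points $U_0$ for which, with any resolution of ties,
\begin{enumerate}[(i)]
\item $W_k\to\Lambda$ and $-\log\off(W_k)\asymp\omega^k$, where $\omega\in(2,3)$ depends only on $m$;
\item the rotation angles do not tend to zero, and $U_k$ does not converge, even up to phases.
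\end{enumerate}
\end{theorem}
\begin{proof}
The map $U\mapsto U^\HH AU$ onto $\mathcal M$ is open, so $\mathcal O_\eps$ meets any given neighborhood of $U_*$ when $\eps$ is small.
Let $U_0\in\mathcal O_\eps$.
At the beginning of sweep $k$, the block $(1,2)$ is formed and has the smallest weight, $\kappa^3\omega^k$.
Hence (i) follows from Lemmas~\ref{lem:chart} and~\ref{lem:regime}.

For (ii), fix $p$ with $|I_p|>1$.
For $1\le d\le h+1$, let $S(d,t)$ be the block step on $\{p,p+d\}$ at time $t$.
By Lemma~\ref{lem:regime}(iii), a step that is not initial inherits its line $\ell_p$, up to $O(\delta_t)$, from its image under
\begin{equation}\label{eq:pred}
S(d,t)\mapsto S(d+1,\,t-m+1)\quad(d\le h),\qquad S(h+1,t)\mapsto S(1,\,t-h).
\end{equation}
For the second rule, write the pair $\{p,p+h+1\}$ as $\{p-h,p\}$ and use $S''$.

The map \eqref{eq:pred} is injective, and $h+1$ applications take $S(1,t)$ to $S(1,t-hm)$.
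Since $h\ge2$, the steps $S(1,t)$ and $S(1,t+m)$ lie on different orbits.
They descend from different initial steps, so their lines are within $O(\eps^{\gamma/8})$ of vectors $u_{pq}$ and $u_{pr}$ with $q\ne r$.

Let $T_k$ be the first block step that involves cluster $p$ after its inner steps in sweep $k$.
It is on $\{p,p+1\}$.
Let $u_k$ be a unit vector in $\ell_p(T_k)$.
By \eqref{eq:dirs}, for small $\eps$ there is $c_0>0$ with
\begin{equation}\label{eq:oblique}
\tfrac12\le|u_k^\HH u_{k+1}|\le1-c_0\qquad\text{for all }k .
\end{equation}

Consider the moment before these inner steps.
The block $B(T_k)$ is formed, because the source of $T_k$ involves cluster $p$.
By Lemma~\ref{lem:regime} and \eqref{eq:gamma}, the other off-diagonal blocks in block row $p$ are $o(\|P(T_k)\|)$ as $k\to\infty$.
Let $V_k$ be the current block $V_{pp}$, and put $v_k=V_k^\HH u_k$.
Then \eqref{eq:schur} gives
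\[
W_{pp}-\lambda_p=a_k\big(v_kv_k^\HH+o(1)\big),\qquad
a_k=\frac{\|P(T_k)\|^2}{\lambda_{p+1}-\lambda_p}\ne0 .
\]

Suppose that all angles tend to zero.
The inner steps then change $W_{pp}$ by $o(|a_k|)$, and by \eqref{eq:rot} each of their pivots is $o(|a_k|)$.
Thus $\off(v_kv_k^\HH)\to0$, so $v_k$ approaches the union of the coordinate axes.
Also $V_k^\HH V_{k+1}$ tends to the identity, so $u_k^\HH u_{k+1}=v_k^\HH v_{k+1}+o(1)$.
Hence $|u_k^\HH u_{k+1}|$ can accumulate only at $0$ and $1$, contrary to \eqref{eq:oblique}.
Lemma~\ref{lem:angles} completes the proof.
\end{proof}

\begin{corollary}
If $A$ has at least five distinct eigenvalues, not all simple, then $U_k$ diverges for some $U_0$.
\end{corollary}
\begin{proof}
Take $W_0$ to be the direct sum of a $6\times6$ matrix from Theorem~\ref{thm:div} and a diagonal matrix.
All pivots outside the first summand stay zero.
\end{proof}

\begin{remark}
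The proof of Theorem~\ref{thm:div}(i) also applies to simple eigenvalues, and $\omega$ is the exact worst-case order of convergence to such a $\Lambda$.
Indeed, let $\chi>0$ be small and suppose that $\|B(S)\|\le\frac\chi2\,2^{-\mu(S)}$ at the start.
As long as $\|B(S)\|\le\chi2^{-\mu(S)}$ for all $S$, every residual, product, and error in Lemma~\ref{lem:block} is $O(\chi^22^{-\mu(S)})$.
So this bound persists, and every sequence $W_k\to\Lambda$ satisfies $\off(W_k)=O(\exp(-c\,\omega^k))$ for some $c>0$.
\end{remark}

\section{Linear convergence of the off-norm}\label{sec:lin}
In this section $\FF=\RR$, $n=8$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_4,\lambda_1,\dots,\lambda_4)$ with distinct $\lambda_p$.
The clusters are $\{p,p'\}$, where $p'=p+4$, and any two of them interlace.
For $p<q$ we write the entries of $W_{pq}$ as $x_{pq},a_{pq},b_{pq},z_{pq}$, as in \eqref{eq:linear}.
Fix $\rho\in(0,1/2)$ and put $\vartheta=\arcsin\sqrt\rho\in(0,\pi/4)$.

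\subsection{Sweeps with prescribed inner angles}
Consider a sweep whose outer steps follow \eqref{eq:rot}, and whose inner steps use prescribed angles $\theta=(\theta_1,\dots,\theta_4)$.
In the coordinates of Lemma~\ref{lem:chart} it is an analytic map $E\mapsto F(E,\theta)$ near $0\in\RR^{24}$.
Its linear part $F^{(1)}$ is given by \eqref{eq:linear}.

Let $H_p(E,\theta)$ be the entry $(p,p')$ just after the inner step $p$.
In terms of the entries just before that step,
\[
H_p=w_{pp'}\cos2\theta_p-\tfrac12(w_{pp}-w_{p'p'})\sin2\theta_p .
\]
By \eqref{eq:schur}, $H=H^{(2)}+O(\|E\|^3)$ with $H^{(2)}$ quadratic in $E$.
Before the inner step $p$, the blocks $W_{pq}$, $q>p$, are at the second stage of \eqref{eq:linear}, and the blocks $W_{rp}$, $r<p$, are at the third.
Therefore, when all $z_{pq}$ vanish,
\begin{equation}\label{eq:H2}
H^{(2)}_p=-\tfrac12\sin2\theta_p\Big(\sum_{r<p}s_r^2J_{rp}+\sum_{q>p}J_{pq}\Big),\qquad
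J_{pq}=\frac{a_{pq}^2-b_{pq}^2}{\lambda_q-\lambda_p}.
\end{equation}
We make the contributions of the different blocks cancel. The numbers
\begin{equation}\label{eq:j}
(j_{12},j_{13},j_{14},j_{23},j_{24},j_{34})=(1,\,0,\,-1,\,-1,\,1-\rho,\,\rho)
\end{equation}
satisfy
\begin{equation}\label{eq:balance}
\rho\sum_{r<p}j_{rp}+\sum_{q>p}j_{pq}=0,\qquad p=1,\dots,4 .
\end{equation}
Take $\tau\ne0$ and positive numbers $\alpha_{pq},\beta_{pq}$ with
\begin{equation}\label{eq:ab}
\alpha_{pq}^2-\beta_{pq}^2=\tau(\lambda_q-\lambda_p)j_{pq}.
\end{equation}
Define a $2$-periodic sequence $Z_k\in\RR^{24}$ as follows.
In every block, $(a,b)=(\alpha,\beta)$ for even $k$ and $(a,b)=(-\beta,-\alpha)$ for odd $k$, while $x=-a\cot\vartheta$ and $z=0$.
Then $J_{pq}=(-1)^k\tau j_{pq}$.
With $\theta^*=(\vartheta,\dots,\vartheta)$, we obtain
\begin{equation}\label{eq:base}
F^{(1)}(Z_k,\theta^*)=\rho Z_{k+1},\qquad H^{(2)}(Z_k,\theta^*)=0 .
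\end{equation}

\subsection{Preliminary lemmas: an exact trajectory and its pivots}
\begin{lemma}\label{lem:traj}
For every small $\eps>0$ there are sequences
\[
E_k=\eps\rho^k\big(Z_k+O(\rho^k)\big),\qquad \theta(k)=\theta^*+O(\rho^k)
\]
such that $E_{k+1}=F(E_k,\theta(k))$ and $H(E_k,\theta(k))=0$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Let $X$ be the Banach space of real sequences with norm $\sup_k\rho^{-k}|v(k)|$.
The shift $v(k)\mapsto v(k+1)$ has norm $\rho<1$ on $X$.
With $E_k=\eps\rho^kY_k$, the equations become
\begin{equation}\label{eq:system}
\begin{aligned}
\rho Y_{k+1}-F^{(1)}(Y_k,\theta(k))+\eps\rho^kR_1(\eps\rho^k,Y_k,\theta(k))&=0,\\
H^{(2)}(Y_k,\theta(k))+\eps\rho^kR_2(\eps\rho^k,Y_k,\theta(k))&=0,
\end{aligned}
\end{equation}
where $R_1$ and $R_2$ are analytic.
By \eqref{eq:base} and the periodicity of $Z_k$, the left sides define a $C^1$ map of $(\eps,Y-Z,\theta-\theta^*)$ from a neighborhood of $0$ in $\RR\times X^{28}$ to $X^{28}$, which vanishes at $0$.
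By the implicit function theorem, it suffices to find a bounded right inverse of its derivative in $(Y,\theta)$ at $0$.
So we solve the linearized system for an arbitrary right side in $X^{28}$.

The equations for $z$ prescribe its variation for $k\ge1$, and we set it to zero for $k=0$.
The resulting terms are moved to the right sides of the other equations.
The variable $x$ occurs neither in $F^{(1)}$ nor in $H^{(2)}$, so its equations can be solved last.

Let $\hat a,\hat b,\hat s_p$ be the relative variations of $a$, $b$, and $\sin\theta_p$.
Since $\cot\vartheta\ne0$, $\hat s_p$ determines the variation of $\theta_p$.
The equations for the block $(p,q)$ prescribe the two sequences
\begin{equation}\label{eq:var}
\hat a(k)-\hat b(k+1)+\hat s_p(k)+\hat s_q(k),\qquad
\hat b(k)-\hat a(k+1)+\hat s_p(k)+\hat s_q(k).
\end{equation}
With $\hat s=0$ they have a solution in $X$, given by a Neumann series in the shift.
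For any $y_1,\dots,y_4\in X$ we may add to it
\[
\hat a_{pq}(k)=\hat b_{pq}(k)=y_p(k)+y_q(k),\qquad \hat s_p(k)=y_p(k+1)-y_p(k),
\]
on which \eqref{eq:var} vanishes.
By \eqref{eq:H2} and \eqref{eq:balance}, this changes the linearization of $H^{(2)}_p$ by
\[
(-1)^{k+1}\tau\sin2\vartheta\,\Big(\rho\sum_{r<p}j_{rp}\,y_r(k+1)+\sum_{q>p}j_{pq}\,y_q(k)\Big).
\]
By \eqref{eq:j}, it remains to solve, for given $g_1,\dots,g_4\in X$,
\begin{align*}
y_2(k)-y_4(k)&=g_1(k),\\
\rho y_1(k+1)-y_3(k)+(1-\rho)y_4(k)&=g_2(k),\\
-\rho y_2(k+1)+\rho y_4(k)&=g_3(k),\\
-\rho y_1(k+1)+\rho(1-\rho)y_2(k+1)+\rho^2y_3(k+1)&=g_4(k).
\end{align*}
The first and third equations give $y_4(k)-y_4(k+1)=g_1(k+1)+g_3(k)/\rho$.
This determines $y_4\in X$, and then $y_2$.
The sum of the second and fourth prescribes $y_3(k)-\rho^2y_3(k+1)$, which determines $y_3\in X$.
The second gives $y_1$, with $y_1(0)=0$.
All these operations are linear and bounded on $X$.
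\end{proof}

The prescribed rotations annihilate their pivots.
To know that the algorithm chooses them, we must show that the pivots were not already zero.
Their quadratic terms vanish, so we compute the cubic terms.

\begin{lemma}\label{lem:pivot}
The parameters in \eqref{eq:ab} can be chosen so that, along the trajectory of Lemma~\ref{lem:traj}, all inner pivots are nonzero for large $k$.
\end{lemma}
\begin{proof}
Put $e=\eps\rho^k$, and consider first the pivot $w_{15}$ of sweep $k\ge1$.
In this proof $x,a,b,z$ denote the entries after row $4$ of the preceding sweep.
At that moment each block $W_{qr}$, $q<r$, is a diagonal matrix times the rotation by $\theta_r$, up to $O(e^2)$. Hence
\begin{equation}\label{eq:xz}
x_{qr}=-a_{qr}\cot\theta_r+O(e^2),\qquad z_{qr}=b_{qr}\cot\theta_r+O(e^2).
\end{equation}
The steps $(6,7),(6,8),(7,8)$ can be postponed until after $(1,5)$.
So only the steps $(5,6)$, $(5,7)$, $(5,8)$, $(1,2)$, $(1,3)$, $(1,4)$ precede it.
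Put $\Delta_q=\lambda_q-\lambda_1$.
By \eqref{eq:fill}, after these steps and for $q=2,3,4$,
\[
w_{1q}=-\sum_{r>q}\frac{x_{1r}x_{qr}}{\Delta_r}+O(e^3),\qquad
w_{5q'}=-\sum_{r>q}\frac{z_{1r}z_{qr}}{\Delta_r}+O(e^3),
\]
while the entries $a$ and $b$ have changed by $O(e^2)$.
Expanding the inverse in \eqref{eq:schur} to first order gives
\[
w_{15}=\sum_{q>1}\frac{w_{1q}b_{1q}+a_{1q}w_{5q'}}{\Delta_q}
-\sum_{1<q<r}\frac{a_{1q}b_{qr}b_{1r}+a_{1r}a_{qr}b_{1q}}{\Delta_q\Delta_r}+O(e^4).
\]
With \eqref{eq:xz}, this becomes
\begin{equation}\label{eq:cubic}
w_{15}=-\sum_{1<q<r\le4}\frac{b_{1q}a_{1r}a_{qr}+a_{1q}b_{1r}b_{qr}}{\Delta_q\Delta_r\sin^2\theta_r}+O(e^4).
\end{equation}
By (R2), the same formula gives the other three inner pivots after a cyclic relabeling.
Thus the inner pivot $p$ of sweep $k$ equals $e^3\big(C_{p,k}(\alpha,\beta)+o(1)\big)$.
Here $C_{p,k}$ is a cubic polynomial, obtained by evaluating \eqref{eq:cubic} on the linearized process \eqref{eq:base}, and it depends only on $p$ and the parity of $k$.

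We claim that, for positive $\alpha$ and $\beta$, no numerator in \eqref{eq:cubic} vanishes on the linearized process.
By \eqref{eq:linear} with $z=0$, every block has negative determinant just after either of its inner rotations.
A relabeling transposes some blocks and exchanges the two indices of some clusters.
This preserves the product of the determinants of the three blocks joining any three clusters, so that product stays negative.
By \eqref{eq:xz}, $a_{qr}b_{qr}=-\rho\det W_{qr}$ in the linearized process.
Hence the product of the two monomials in each numerator is positive, which proves the claim.

For $\alpha=\beta$, it follows that $C_{p,k}$ is a combination of three distinct monomials in the $\beta_{qr}$, with nonzero coefficients.
Choose positive $\beta_{qr}$ at which none of these eight polynomials vanishes, and define $\alpha$ by \eqref{eq:ab} with a small $\tau\ne0$.
By continuity, all $C_{p,k}(\alpha,\beta)$ are nonzero.
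\end{proof}

\subsection{Main result on the rate}
\begin{theorem}\label{thm:lin}
Let $A$ be real symmetric or Hermitian, with at least four distinct multiple eigenvalues.
For every $\rho\in(0,1/2)$ there is a starting point $U_0$ such that
\[
\off(W_k)\asymp\rho^k .
\]
No tie occurs at a nonzero pivot, and four angles of the sweep tend to $\vartheta=\arcsin\sqrt\rho$.
If $\vartheta/\pi$ is irrational, then the accumulation points of $U_k$ form a circle.
\end{theorem}
\begin{proof}
Adding a diagonal direct summand does not affect the algorithm, so it suffices to treat the real $8\times8$ case.
Take the trajectory of Lemmas~\ref{lem:traj} and~\ref{lem:pivot}, and discard finitely many sweeps.
Each prescribed rotation then annihilates a nonzero pivot and has an angle in $(0,\pi/4)$.
It is therefore the rotation \eqref{eq:rot}, and there is no tie.
So the trajectory is that of the Jacobi algorithm, and $\off(W_k)\asymp\|E_k\|\asymp\rho^k$.

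Let $V(k)$ be the product of the inner rotations before sweep $k$.
The matrix $U_kV(k)^\HH$ equals $U_0$ times a product of conjugates of the outer rotations.
Their angles are summable, so this matrix converges.
The differences $\theta_p(k)-\vartheta$ are also summable.
Hence $U_k=U_\infty R^k+o(1)$ for a fixed unitary $U_\infty$, where $R$ rotates each of the four planes $(p,p')$ by $\vartheta$.
This proves the last assertion.
\end{proof}

By Proposition~\ref{prop:upper}(ii), no rate $\rho>1/2$ is possible when all multiplicities are at most two.

\begin{remark}
For $n=8$, every step of this trajectory depends continuously on $W_0$.
So there is $c>0$ such that, for each $K$, the bound $\off(W_K)\ge c\rho^K$ holds on an open set of symmetric matrices near $W_0$.
Consequently, even among $8\times8$ matrices of bounded norm with simple eigenvalues, reaching $\off(W_k)\le\delta$ takes at least $(1-o(1))\log_2(1/\delta)$ sweeps in the worst case.
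No bound of order $\log\log(1/\delta)$ holds independently of the spectral gaps.
\end{remark}

\section{Discussion}
For multiple eigenvalues, the convergence of subspaces in \cite{Drm} cannot be strengthened to the convergence of bases.
The adjacency assumption of \cite{vK,Hari} cannot be dropped even if one asks only for superlinear convergence.
Both conclusions also hold for the column-cyclic order, which produces the same rotations, and for the one-sided Jacobi algorithm, which applies \eqref{eq:rot} to a Gram matrix.

The function \eqref{eq:cost} is the simplest member of the class studied in \cite{LUC,ULC}.
Theorem~\ref{thm:div} thus shows that the single-point convergence in \cite{LUC} depends on the gradient rule, even for one matrix and arbitrarily close to a global maximum.
The divergence is a property of the exact iteration. In floating-point arithmetic a stopping test ends the process when the off-norm reaches the rounding level.

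Several questions remain open.
For even $m$, two products compete for the blocks at distance $m/2$, and we do not know whether divergence occurs on an open set.
For odd $m\ge5$, we do not know whether it occurs for almost every starting point near $U_*$.
The starting points of Theorem~\ref{thm:lin} satisfy exact balance conditions, and we make no claim that they have positive measure.
Finally, Proposition~\ref{prop:upper} and Theorem~\ref{thm:lin} do not decide whether two or three multiple eigenvalues can cause linear convergence.

\appendix
\section{Construction of the weights}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For $\kappa>1$ put $y=\kappa^{m-2}$ and
\[
\xi_{h+1}=\frac{\kappa y}{\kappa y-1},\qquad \xi_{d}=1+\frac{\xi_{d-1}}y\quad(h+1<d\le m-1).
\]
This sequence increases strictly and stays below the fixed point $y/(y-1)$.
As a function of $\kappa$, its last term decreases from $+\infty$.
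So there is a unique $\kappa$ with $\xi_{m-1}=y$, and we fix it.
From $\xi_{h+1}<y<y/(y-1)$ we get
\begin{equation}\label{eq:y}
y<2,\qquad \kappa y>\kappa+1,\qquad \xi_{h+1}>\frac{\kappa y}{2\kappa-1}>\frac y\kappa .
\end{equation}

Thus $\omega=\kappa^2y>2$.
For $m\ge7$ we have $\omega=y^{m/(m-2)}<2^{7/5}<3$.
For $m=5$ the equation is $1+\kappa/(\kappa^4-1)=\kappa^3$.
At $\kappa=1.245$ its left side is less than $1.9$ and its right side is greater than $1.9$, so $\omega<1.245^5<3$.

Put $\xi_d=\kappa^{2d-m}\xi_{m-d}$ for $1\le d\le h$, and $\eta_d=\kappa^{1-d}\xi_d$ for all $d$.
Then $\eta_d=\eta_{m-d}$, $\eta_1=\xi_1=1$, and $\xi_h=\xi_{h+1}/\kappa$.
In particular, $\xi_d=1+\xi_{d-1}/y$ also holds for $d=h+1$.
For $d\ge h$, \eqref{eq:y} gives $1<\xi_{d+1}/\xi_d\le\kappa$.
For $d<h$ we have $\xi_{d+1}/\xi_d=\kappa^2\xi_{m-d-1}/\xi_{m-d}$. Hence
\begin{equation}\label{eq:ratio}
1<\xi_{d+1}/\xi_d<\kappa^2\qquad(1\le d\le m-2),
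\end{equation}
which proves (i).

The inequality in (ii) is equivalent to $\xi_d\le\kappa^{2e-m}\xi_{d-e}+\xi_e$.
By \eqref{eq:ratio}, the right side increases strictly with $e$.
For $e=1$ it is $1+\xi_{d-1}/y$, which equals $\xi_d$ if $d>h$.
If $2\le d\le h$, then
\[
\xi_d-\frac{\xi_{d-1}}y<\xi_h\Big(1-\frac1{\kappa^2y}\Big)
=\frac{\kappa^2y-1}{\kappa^2(\kappa y-1)}<1,
\]
because $\kappa^2y>\kappa+1$. This proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{CVD} J.-P. Charlier and P. Van Dooren, \emph{On Kogbetliantz's SVD algorithm in the presence of clusters}, Linear Algebra Appl., 95 (1987), pp.~135--160.
\bibitem{Drm} Z. Drma\v{c}, \emph{A global convergence proof for cyclic Jacobi methods with block rotations}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~1329--1350.
\bibitem{FH} G. E. Forsythe and P. Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc., 94 (1960), pp.~1--23.
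\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, 3rd ed., Johns Hopkins University Press, 1996.
\bibitem{Han} E. R. Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math., 11 (1963), pp.~448--459.
\bibitem{Hari} V. Hari, \emph{On sharp quadratic convergence bounds for the serial Jacobi methods}, Numer. Math., 60 (1991), pp.~375--406.
\bibitem{HZ} P. Henrici and K. Zimmermann, \emph{An estimate for the norms of certain cyclic Jacobi operators}, Linear Algebra Appl., 1 (1968), pp.~489--501.
\bibitem{LCDU} J. Li, Z. Cai, W. Ding, and K. Usevich, \emph{Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors}, arXiv:2610.16649, 2026.
\bibitem{LUC} J. Li, K. Usevich, and P. Comon, \emph{Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1--22.
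\bibitem{LP} F. T. Luk and H. Park, \emph{On parallel Jacobi orderings}, SIAM J. Sci. Statist. Comput., 10 (1989), pp.~18--26.
\bibitem{Mas} W. F. Mascarenhas, \emph{On the convergence of the Jacobi method for arbitrary orderings}, SIAM J. Matrix Anal. Appl., 16 (1995), pp.~1197--1209.
\bibitem{Sch} A. Sch\"onhage, \emph{Zur Konvergenz des Jacobi-Verfahrens}, Numer. Math., 3 (1961), pp.~374--380.
\bibitem{SS} G. Shroff and R. Schreiber, \emph{On the convergence of the cyclic Jacobi method for parallel block orderings}, SIAM J. Matrix Anal. Appl., 10 (1989), pp.~326--346.
\bibitem{ULC} K. Usevich, J. Li, and P. Comon, \emph{Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms}, SIAM J. Optim., 30 (2020), pp.~2998--3028; arXiv:1905.12295.
\bibitem{vK} H. P. M. van Kempen, \emph{On the quadratic convergence of the special cyclic Jacobi method}, Numer. Math., 9 (1966), pp.~19--22.
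\bibitem{Wil62} J. H. Wilkinson, \emph{Note on the quadratic convergence of the cyclic Jacobi process}, Numer. Math., 4 (1962), pp.~296--300.
\bibitem{Wil68} J. H. Wilkinson, \emph{Almost diagonal matrices with multiple or close eigenvalues}, Linear Algebra Appl., 1 (1968), pp.~1--12.
\end{thebibliography}

\end{document}
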